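# Beyond the $\epsilon^{-2}$ Bound for Constrained Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Rahmanian, Shavlovsky, Thekumparampil, Xiao and Ying proposed a Sinkhorn-type algorithm for entropic optimal transport (OT) between $n$-point distributions under $m$ additional linear constraints. They proved that a greedy variant is $\epsilon$-stationary after $O(\epsilon^{-2})$ iterations. We improve this bound exponentially in two ways.

First, we show that their unmodified algorithm converges to the entropic optimum at a linear rate with polynomial constants for most marginals, whatever the cost and the constraints. For marginals with Gaussian noise of level $\sigma$, the factor $\epsilon^{-2}$ becomes $\sigma^{-2}\log(1/\epsilon)$. Under a feasibility margin, the bound is logarithmic in $n$ and tight up to a logarithm.

Second, we show that no ordering of their updates beats $\epsilon^{-2}$ in the worst case, whereas a sampled sparse Newton method solves every feasible instance in $\widetilde O((m+1)n^2+nm^\omega)$ expected operations. This is polylogarithmic in the accuracy and the regularization, and nearly linear in the input size for $m\le n^{0.72}$.

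## 1 Introduction

Transport plans are often required to satisfy more than their marginal constraints. A plan may have to respect a budget on a second cost, or a ranking may have to meet a target on a second metric. With a cost $C\in\mathbb R^{n\times n}$ and probability vectors $r,c$, such tasks take the form

$$
\min_{P\ge0,\ P\mathbf 1=r,\ P^\top\mathbf 1=c} C\cdot P
\quad\text{subject to}\quad D_k\cdot P\ge0\ \ (k\le K),\qquad D_k\cdot P=0\ \ (K<k\le m).
\tag{1}
$$

Tang et al. (2024a) add to (1) an entropy term of weight $1/\eta$ and maximize the dual function $f$ over three blocks of variables. Their convergence result, Theorem 3 of that paper, states that a greedy choice of blocks reaches $\|\nabla f\|_1\le\epsilon$ in $O(c_g\epsilon^{-2})$ iterations. Here $c_g$ is the initial dual gap, and the hidden constant depends on $\eta$ and on the constraints. In their ranking experiments the cyclic algorithm converges exponentially, and they leave its convergence to the entropic optimum $P_\eta^\star$ for future work. We ask:

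> Can constrained entropic OT be solved with logarithmic dependence on the accuracy, without a condition number or a factor exponential in $\eta$?

The answer is yes. For the original algorithm, the reason is that the optimal value is a bounded convex function of the marginals, and such a function has large curvature only on a small set. For worst-case marginals, the reason is that a Newton step needs to visit only about $n+m$ entries of the plan, and these can be found without scanning the others.

### 1.1 Contributions

- We prove a linear rate with polynomial constants for the cyclic algorithm of Tang et al., outside a set of marginals of small probability (Theorem 1). It controls both $\|\nabla f\|_1$ and $\|P-P_\eta^\star\|_1$. To our knowledge it is new even for the classical Sinkhorn algorithm.
- We prove lower bounds that match Theorem 1 up to a logarithm, and that show the order $\epsilon^{-2}$ is unavoidable for these updates in the worst case (Theorem 2).
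- We reach the stationarity guarantee of Tang et al. on every feasible instance in $\widetilde O((m+1)n^2+nm^\omega)$ expected operations (Theorem 3). Neither a Slater point nor a dual maximizer is required.

### 1.2 Related literature

**Constrained optimal transport.** The updates of Tang et al. are KL projections. Convergence without a rate therefore follows from Bregman (1967) and Csiszár (1975). When the dual is attained, the theory of Luo and Tseng (1992) gives linear rates for such coordinate methods, with instance-dependent constants. Hou, Tang and Toh (2026) prove R-linear convergence of a proximal method for (1) under Slater's condition.

**Rates for Sinkhorn.** Known bounds that are polynomial in $\eta$ and hold for arbitrary costs are sublinear (Dvurechensky et al., 2018; Peyré, 2026; Wang, 2026a). Classical linear rates have the form $1-e^{-\Theta(\eta\|C\|_\infty)}$ (Franklin and Lorenz, 1989). Chizat et al. (2024) obtain polynomial linear rates under regularity assumptions on the cost and a marginal. Wang (2026b) studies a fixed instance as $\eta\to\infty$.

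**Smoothed analysis.** Theorem 1 is a smoothed bound in the sense of Spielman and Teng (2004). Its proof adapts the sliding paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate (Caffarelli and Cabré, 1995) to Gaussian measure. The use of Gaussian perimeter to exclude nearly infeasible instances follows Dunagan et al. (2011).

**High-accuracy algorithms.** For $m=0$, van den Brand et al. (2020) solve (1) in $\widetilde O(n^2)$ time, and Chen et al. (2022) solve the entropic problem in $n^{2+o(1)}$ time. A natural route for $m>0$ is to place such a solver inside a cutting-plane method (Lee, Sidford and Wong, 2015). Each of its $\widetilde O(m)$ calls forms $C-\sum_ka_kD_k$, for a cost of about $m^2n^2+mn^{2+o(1)}$.

For $1\le m\le n$, general linear programming methods solve (1) in $\widetilde O(mn^{2.5})$ time (Lee and Sidford, 2015) or $\widetilde O(n^3)$ time (van den Brand et al., 2021). At $m=\sqrt n$ all three bounds are $n^3$, while Theorem 3 gives $n^{2.5}$. For constant $m$, our gain over the cutting-plane route is only the factor $n^{o(1)}$.

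**Sparse Newton methods.** Tang et al. (2024a,b) sparsify the Hessian by thresholding. We sample it instead, and borrow the following tools:

- sampled primal steps and sampling on expanders (van den Brand et al., 2020);
- a tree of sketches (van den Brand et al., 2021);
- the hyperbolic cosine potential (Cohen, Lee and Song, 2019);
- random estimates of leverage scores (Spielman and Srivastava, 2011).

The new ingredients are a refresh rule that needs no maintenance of slacks, and a way to sample when the dense constraints nearly cancel the marginal constraints.

## 2 Foundations of constrained entropic optimal transport

**Notations.** We write $\|h\|_H^2=h^\top Hh$. An unmarked norm is Euclidean or spectral, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We assume $n\ge2$ and set

$$N=n^2+K,\qquad d=2n+m,\qquad c_d=\max_k\|D_k\|_\infty .$$

For nonnegative vectors, $\mathrm{KL}(p\|q)=\sum_e(p_e\log(p_e/q_e)-p_e+q_e)$. The number $\omega\in(2,2.38)$ is an admissible matrix multiplication exponent.

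**Background.** Collect the plan and the slacks in $p=(P,s)\in\mathbb R^N$, with the convention $s_k=0$ for $k>K$. Define $A\in\mathbb R^{N\times d}$, with rows $A_e$, and $b\in\mathbb R^d$ by

$$A^\top p=\big(P\mathbf 1,\ P^\top\mathbf 1,\ (D_k\cdot P-s_k)_{k\le m}\big),\qquad b=(r,c,0).$$

The entropic problem of Tang et al., multiplied by $\eta$, is

$$\min_{p\ge0,\ A^\top p=b}E(p),\qquad E(p)=\eta\,C\cdot P+\sum_ep_e\log p_e=:\sum_eE_e(p_e).\tag{2}$$

When (1) is feasible, (2) has a unique solution $p^\star=(P_\eta^\star,s^\star)$.

**Variational formulation.** For dual variables $(x,y,a)$, put $z=\eta(x,y,a)$. Let $\hat p(z)=(P,s)$ be the solution of $\nabla E(\hat p)=Az$, that is,

$$P_{ij}=\exp\Big(\eta\big(x_i+y_j-C_{ij}+\textstyle\sum_ka_k(D_k)_{ij}\big)-1\Big),\qquad s_k=\exp(-\eta a_k-1).$$

The dual function is given by $\eta f=\langle b,z\rangle-\sum_e\hat p_e(z)$. Its gradient in $(x,y,a)$ is $\nabla f=b-A^\top\hat p(z)$. Thus $\|\nabla f\|_1$ bounds the total violation by $P$ of the constraints in (1). Substitution gives

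$$E(p)-\eta f=\mathrm{KL}(p\,\|\,\hat p(z))\quad\text{for every feasible }p.\tag{3}$$

The initial gap is $c_g=E(p^\star)/\eta-f(x_{\rm init},y_{\rm init},a_{\rm init})$.

## 3 Main algorithms

**The Sinkhorn-type algorithm.** We recall the method of Tang et al. As in their paper, statements about it presume that the maximum in step 3 is attained.

> **Algorithm 1** (Tang et al., 2024a). Repeat the following sweep.
>
> 1. Maximize $f$ over $x$, which rescales the rows of $P$.
> 2. Maximize $f$ over $y$, which rescales the columns of $P$.
> 3. Maximize $f(x+t\mathbf 1,y,a)$ over $(a,t)$, and set $x\leftarrow x+t\mathbf 1$.

**Main idea of the sampled Newton method.** Our second method stores a primal vector $p$ alongside $z$. It follows the solution of

$$\nabla E(p)+\mu\,\phi'(p)=Az,\qquad A^\top p+\lambda z=b$$

as $\mu$ decreases. Here $\phi(t)=-\log t-\log(U-t)$ acts entrywise and $U=4\max(1,c_d)$. The small ridge $\lambda$ makes a Slater point unnecessary. Each step moves all of $z$ but refreshes only a random sample of the entries of $p$. The same sample supplies the Hessian for the next step.

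**Implementation detail.** Let $F_e=E_e/\mu+\phi$. A state $(p,z,\mu)$ has weights, centering errors, residual and Hessian

$$w_e=F_e''(p_e)^{-1/2},\qquad v_e=w_e\big(F_e'(p_e)-(Az)_e/\mu\big),$$

$$\rho=b-A^\top p-\lambda z,\qquad H=\lambda\mu I+\sum_ew_e^2A_e^\top A_e .$$

Put $\Gamma=n+\eta+1/\eta+\|C\|_\infty+c_d+1/\epsilon$. The notation $\widetilde O$ hides powers of $\log\Gamma$. For large absolute constants $c_1$ and then $c_0$, set

$$\lambda=\Gamma^{-c_1},\qquad \ell=\lceil c_0\log\Gamma\rceil,\qquad \alpha=\frac1{100\ell^2},\qquad T=\lceil\ell\sqrt N/\alpha\rceil .$$

> **Algorithm 2** (sampled sparse Newton method).
>
> Set $p=\frac U2\mathbf 1$, $z=(b-A^\top p)/\lambda$ and $\mu=1+50U\|\nabla E(p)-Az\|_\infty$. Let $X$ consist of all rows $w_eA_e$, stacked on $\sqrt{\lambda\mu}\,I$.
>
> While $\mu>\lambda^2$, run an *epoch*: perform the following step $T$ times, then set $\mu\leftarrow\frac{249}{250}\mu$.
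>
> 1. Compute $h\approx(X^\top X)^{-1}\rho$. For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_\ell$, compute $h_j\approx(X^\top X)^{-1}X^\top\zeta_j$. Each error is at most $\alpha/100$ in the $X^\top X$ norm.
> 2. Define implicitly $u_e=w_eA_eh$, $\ \tilde\tau_e=\frac4\ell\sum_j(w_eA_eh_j)^2$, $\ \gamma_e=4|u_e|+\alpha/\sqrt N$, and
> $$\pi_e=\min\big\{1,\ \ell\big(\sqrt N u_e^2/\alpha^2+1/\sqrt N+\tilde\tau_e\big)\big\}.$$
> 3. Draw a set $S$ that contains each $e$ independently with probability $\pi_e$. Replace $X$ by the rows $w_eA_e/\sqrt{\pi_e}$ for $e\in S$, stacked on $\sqrt{\lambda\mu}\,I$.
> 4. For $e\in S$ set $p_e\leftarrow p_e+w_e(u_e-\gamma_ev_e)/\pi_e$. Then set $z\leftarrow z+\mu h$.
>
> Output $(x,y,a)=z/\eta$.

**Complexity of Algorithm 2.** For $m\le n^2$ there are $\widetilde O(n)$ steps, and each refreshes $\widetilde O(d)$ entries. Appendix D implements a step in $\widetilde O((m+1)n+m^\omega)$ amortized operations. We count exact operations on real numbers, including $\exp$, $\log$ and random draws.

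## 4 Convergence analysis

We begin with Algorithm 1. Fix any $C$, $D_1,\dots,D_m$ and $\eta$. Let $R\ge1$ bound the oscillation of $E$ over all probability matrices that satisfy the side constraints, taken with their slacks. If $\|D_k\|_\infty\le1$ for $k\le K$, one may take

$$R=2\eta\|C\|_\infty+2\log n+K.$$

Fix positive probability vectors $\bar r,\bar c$ and $0<\delta\le1/2$. Draw the marginals independently as

$$r\sim\mathcal N\big(\bar r,\sigma^2(\operatorname{diag}\bar r-\bar r\bar r^\top)\big),\qquad c\sim\mathcal N\big(\bar c,\sigma^2(\operatorname{diag}\bar c-\bar c\bar c^\top)\big),$$

where

$$0<\sigma^2\le\frac{\min_{i,j}\{\bar r_i,\bar c_j\}}{32\log(32n/\delta)}.\tag{4}$$

These are the covariances of histograms built from $\sigma^{-2}$ samples. We say that the model has a *margin* if (1), with the noise multiplied by four, is feasible with probability at least $1-\delta/4$. For $m=0$ this follows from (4).

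The next theorem gives the linear rate (proof in Appendix A).

**Theorem 1.** *Let $\chi=1/\delta$ if the model has a margin, and $\chi=n^{3/4}\delta^{-5/2}$ otherwise. With probability at least $1-\delta$, either (1) is infeasible or the following holds for every initialization and every $\epsilon\in(0,1)$. After*

$$O\left(\frac{\chi}{\sigma^2}\Big(\eta c_g+R\log\frac{2+\eta c_g}{\epsilon}\Big)\right)$$

*sweeps of Algorithm 1, and after every later sweep,*

$$\|\nabla f\|_1\le\epsilon\qquad\text{and}\qquad\|P-P_\eta^\star\|_1\le\epsilon.$$

*The implied constant is absolute, and $f$, $c_g$ and $P_\eta^\star$ refer to the drawn marginals.*

One equality constraint is enough to show that some randomness, and the factor $\eta/\sigma^2$, are necessary (proof in Appendix B).

**Theorem 2.** *Let $4\mid n$ and $\eta\ge\max(8,\log n)$. There are instances with $K=0$, $m=1$, $\|C\|_\infty=1$ and $c_d\le2$, and initializations, with the following properties.*

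*(a) Given $\epsilon\le1/800$, the marginals are uniform, $c_g\le1$, and every sequence of the three updates of Algorithm 1 needs at least $\eta/(512\epsilon^2)$ updates to reach $\|\nabla f\|_1\le\epsilon$.*

*(b) Given uniform $\bar r,\bar c$, $\delta=1/2$ and $\sigma\le10^{-4}$ satisfying (4), the model has a margin and $R=O(\eta)$. With probability at least $7/8$, the instance is feasible, $c_g=O(1)$, and Algorithm 1 needs $\Omega(\eta/\sigma^2)$ sweeps to reach $\|\nabla f\|_1\le\sigma$.*

Part (a) covers the greedy rule of Tang et al., so a better worst-case bound requires different updates. Algorithm 2 provides them (proof in Appendices C and D).

**Theorem 3.** *Suppose that (1) is feasible, $m\le n^2$ and $\epsilon\in(0,1)$. Algorithm 2, restarted when it fails, returns $(x,y,a)$ whose associated plan and slacks satisfy*

$$\|\nabla f(x,y,a)\|_1\le\epsilon,\qquad E(P,s)/\eta\le E(p^\star)/\eta+\epsilon.$$

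*Its expected number of operations is $\widetilde O\big((m+1)n^2+nm^\omega\big)$.*

The matrices $C,D_1,\dots,D_m$ have $(m+1)n^2$ entries. For $m\le n^{0.72}$, the whole computation therefore costs as much as polylogarithmically many evaluations of $\nabla f$.

## 5 Conclusion

The $\epsilon^{-2}$ bound for the Sinkhorn-type updates is sharp in the worst case, but for most marginals the cyclic algorithm converges linearly with polynomial constants. A sampled Newton method achieves polylogarithmic dependence on $\epsilon$ and $\eta$ on all feasible instances. We report no experiments and make no claim about the bit complexity or practical speed of Algorithm 2. Removing the term $nm^\omega$ and exploiting sparse constraints remain open.

## A Proof of Theorem 1

Auxiliary symbols are local to each appendix.

Let $\mathcal X$ be the space of pairs $(u,u')\in\mathbb R^n\times\mathbb R^n$ with $\sum_i u_i=\sum_j u'_j=0$. Give it the Euclidean norm

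$$|(u,u')|^2=\sum_iu_i^2/\bar r_i+\sum_j(u_j')^2/\bar c_j,$$

and write $B(\theta,\varrho)$ for its closed balls. The perturbation $\theta=(r-\bar r,c-\bar c)$ has law $\gamma=\mathcal N(0,\sigma^2I)$ on $\mathcal X$. By (4) and the Gaussian tail bound, with probability at least $1-\delta/8$,

$$|r_i-\bar r_i|\le\bar r_i/4\quad\text{and}\quad|c_j-\bar c_j|\le\bar c_j/4\quad\text{for all }i,j.\tag{5}$$

Let $\mathcal F$ be the compact convex set of $\theta$ for which (1) is feasible. Let $V(\theta)$ be the optimal value of (2). Then $V$ is convex on $\mathcal F$, with oscillation at most $R$.

**Definition 1.** A point $\theta$ is *$(M,\varrho)$-regular* if $B(\theta,\varrho)\subset\mathcal F$ and, for some $\zeta\in\mathcal X$,

$$0\le V(\theta+h)-V(\theta)-\langle\zeta,h\rangle\le\tfrac M2|h|^2\qquad\text{whenever }|h|\le\varrho.$$

We show that most feasible points are regular, and then that regularity gives a linear rate.

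**Lemma 1.** *Let $\Omega\supset B(0,\sigma)$ be compact and $\Lambda>0$. Let $W:\mathcal X\to\mathbb R$ be convex, with $W(\theta+q)\le W(\theta)+\Lambda$ for all $\theta\in\mathcal X$ and $q\in\Omega$. Put $M=8\Lambda/(\delta\sigma^2)$. Then, on a set of measure at least $\gamma(\Omega)-\delta/4$, the function $W$ is differentiable and*

$$W(\theta+h)\le W(\theta)+\langle\nabla W(\theta),h\rangle+\tfrac M2|h|^2\quad\text{for all }h.\tag{6}$$

*Proof.* Every subgradient $\zeta$ of $W$ satisfies $\langle\zeta,q\rangle\le\Lambda$ for $q\in\Omega$. In particular $|\zeta|\le\Lambda/\sigma$, so $W$ is Lipschitz.

For $q\in\Omega$, let $\theta$ maximize $W(\cdot)-\frac M2|\cdot-q|^2$. Maximality gives (6) with $M(\theta-q)$ in place of the gradient. Since $W$ is convex, it is then differentiable at $\theta$ with this gradient. Let $S$ be the compact set of all such maximizers. The map $\Pi(\theta)=\theta-\nabla W(\theta)/M$ sends $S$ onto $\Omega$.

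We claim that $\Pi$ is 1-Lipschitz on $S$. Take $\theta_1,\theta_2\in S$ with gradients $\zeta_1,\zeta_2$. At the point $\theta_2+(\zeta_1-\zeta_2)/M$, bound $W$ below by its tangent at $\theta_1$ and above by (6) at $\theta_2$. This gives

$$W(\theta_1)+\langle\zeta_1,\theta_2-\theta_1\rangle+\frac{|\zeta_1-\zeta_2|^2}{2M}\le W(\theta_2).$$

Adding the symmetric inequality yields $\langle\zeta_1-\zeta_2,\theta_1-\theta_2\rangle\ge|\zeta_1-\zeta_2|^2/M$. Expanding $|\Pi(\theta_1)-\Pi(\theta_2)|^2$ proves the claim.

Let $\varphi$ be the density of $\gamma$. For $\theta\in S$, $q=\Pi(\theta)$ and $\zeta=\nabla W(\theta)$,

$$\log\frac{\varphi(q)}{\varphi(\theta)}=\frac{\langle\zeta,q\rangle}{M\sigma^2}+\frac{|\zeta|^2}{2M^2\sigma^2}\le\frac\delta8+\frac{\delta^2}{128}\le\frac\delta4.$$

A 1-Lipschitz map does not increase volume. Hence $\gamma(\Omega)\le\int_S\varphi\circ\Pi\le e^{\delta/4}\gamma(S)$. ∎

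**Lemma 2.** *There are $M$ and $\varrho$ with $1\le M=O(\chi R/\sigma^2)$, $\varrho\le\sigma$ and $\varrho^{-2}=O(\chi/\sigma^2)$ such that the points of $\mathcal F$ that are not $(M,\varrho)$-regular have measure at most $3\delta/4$.*

*Proof.* In each case we choose a compact set $\mathcal F'$ in the interior of $\mathcal F$. We let $W$ be the supremum of the supporting affine functions of $V$ at points of $\mathcal F'$. Then $W=V$ on $\mathcal F'$. Consequently, a point $\theta$ that satisfies (6) and $B(\theta,\varrho)\subset\mathcal F'$ is regular.

*With a margin.* Take $\Omega=\mathcal F/4$, $\mathcal F'=\mathcal F/2$ and $\varrho=\sigma$. Then $\gamma(\Omega)\ge1-\delta/4\ge7/8$. A closed convex set that misses a point of $B(0,\sigma)$ lies in a half-space of measure less than $0.85$. Thus $\Omega\supset B(0,\sigma)$.

Since $\mathcal F'+\Omega\subset\mathcal F$, every slope $\zeta$ used in $W$ satisfies $\langle\zeta,q\rangle\le R$ for $q\in\Omega$. Lemma 1 applies with $\Lambda=R$, and (6) fails with probability at most $\delta/2$. Finally, $B(\theta,\sigma)\subset\mathcal F'$ for $\theta\in\Omega$, and $\theta\notin\Omega$ has probability at most $\delta/4$.

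*In general.* Ball (1993) proved that a convex body in $\mathbb R^k$, $k\ge2$, has standard Gaussian perimeter at most $4k^{1/4}$. Take $\varrho=\sigma\delta/(32(2n)^{1/4})$. Integrating Ball's bound over the inner parallel bodies of $\mathcal F$ gives

$$\gamma\{\theta\in\mathcal F:B(\theta,2\varrho)\not\subset\mathcal F\}\le\delta/4.$$

Let $\mathcal F'=\{\theta:B(\theta,\varrho)\subset\mathcal F\}$. If it is empty we are done. Otherwise the slopes used in $W$ have norm at most $R/\varrho$.

Take $\Omega=B(0,\sigma\sqrt{8n/\delta})$, which has measure at least $1-\delta/4$ by Markov's inequality. Lemma 1 applies with

$$\Lambda=\sigma\sqrt{8n/\delta}\,R/\varrho=O(Rn^{3/4}\delta^{-3/2}).$$

Again (6) fails with probability at most $\delta/2$, and $B(\theta,2\varrho)\subset\mathcal F$ implies $B(\theta,\varrho)\subset\mathcal F'$. ∎

*Proof of Theorem 1.* By Lemma 2 we may assume that $\theta$ is regular and satisfies (5). Let $z_k$ be the iterate after $k$ sweeps and let $P_k$ be its plan. By (3), its gap is

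$$G_k:=V(\theta)-\eta f=\mathrm{KL}(p^\star\|\hat p(z_k)),\qquad G_0=\eta c_g.$$

Fix $k\ge1$ and put $\Delta=G_{k-1}-G_k\ge0$. After step 3 of a sweep, $P_k$ has mass one and $\nabla_af=0$. Write its marginals as $(r,c)+h$ with $h\in\mathcal X$.

*Small progress implies a small residual.* Suppose an update moves $z$ to $z'$. The gradient at $z'$ is orthogonal to $z'-z$. Hence $\eta f$ increases by exactly

$$\mathrm{KL}(\hat p(z')\|\hat p(z))\ge\big\|\sqrt{\hat p(z')}-\sqrt{\hat p(z)}\big\|^2 .$$

The row sums were exact two updates before the end of the sweep, and the column sums one update before. Taking marginals does not increase the Hellinger distance. Therefore

$$\big\|\sqrt{P_k\mathbf 1}-\sqrt r\big\|^2\le2\Delta,\qquad\big\|\sqrt{P_k^\top\mathbf 1}-\sqrt c\big\|^2\le2\Delta.$$

Suppose that $\Delta\le\varrho^2/256$. By (4) and (5),

$$\sqrt{(P_k\mathbf 1)_i}+\sqrt{r_i}\le2\sqrt{r_i}+\sqrt{2\Delta}\le4\sqrt{\bar r_i},$$

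and likewise for the columns. It follows that $|h|^2\le64\Delta$, and in particular $2|h|\le\varrho$.

*A small residual implies a small gap.* Let $\mathcal L(\theta')$ be the value of $\eta f$ at $z_k$ when the marginals are $(\bar r,\bar c)+\theta'$. This function is affine. By (3), $\mathcal L\le V$ on $\mathcal F$. Equality holds at $\theta+h$, where $\hat p(z_k)$ is itself feasible. Using regularity in the last step,

$$
\begin{aligned}
G_k&=V(\theta)-2\mathcal L(\theta+h)+\mathcal L(\theta+2h)\\
&\le V(\theta)-2V(\theta+h)+V(\theta+2h)\le2M|h|^2 .
\end{aligned}
$$

*Counting sweeps.* If $\Delta\le\varrho^2/256$, we have shown that $G_k\le128M\Delta$, so

$$G_k\le\Big(1+\frac1{128M}\Big)^{-1}G_{k-1}.$$

At most $256G_0/\varrho^2$ sweeps have larger $\Delta$. Thus $G_k\le\epsilon^2/8$ for all $k$ beyond $O\big(G_0/\varrho^2+M\log\frac{2+G_0}\epsilon\big)$.

Pinsker's inequality then gives $\|P_k-P_\eta^\star\|_1\le\epsilon/2$. Since $\nabla_af=0$, we also have $\|\nabla f\|_1\le2\|P_k-P_\eta^\star\|_1\le\epsilon$. ∎

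## B Proof of Theorem 2

Choose $u,u'\in\{\pm1\}^n$ so that the four patterns $(u_j,u_j')$ are equally frequent. For $0<\tau\le1/100$, set

$$C_{ij}=-u_iu_j,\qquad D_{ij}=u_j'+\tau u_iu_j,$$

with the single constraint $D\cdot P=0$. Start from $a=0$, $y=0$, and the constant $x$ that gives mass one.

**Lemma 3.** *Suppose that $|u\cdot r|,|u\cdot c|,|u'\cdot c|\le\tau/8$, and that every $a$-update that moves starts from $P^\top\mathbf 1=c$. Then $\|\nabla f\|_1>\tau/8$ as long as at most $\eta/(8\tau^2)$ updates of $a$ have been made.*

*Proof.* An $a$-update changes $\eta a$ by the root of the increasing function $\psi(t)=\sum_{ij}P_{ij}D_{ij}e^{tD_{ij}}$. If $P^\top\mathbf 1=c$, then $|\psi(0)|\le2\tau$. On $[-4\tau,4\tau]$ we have $\psi'\ge(1-\tau)^2e^{-4\tau(1+\tau)}\ge1/2$. So the root has size at most $4\tau$.

During the stated number of updates, $P$ is therefore a row and column scaling of $(e^{\kappa u_iu_j})$, with $\kappa=\eta(1+a\tau)\ge\eta/2\ge4$. Sum $P$ over the four sign classes of $(u_i,u_j)$. The resulting masses satisfy

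$$q_{++}q_{--}=e^{4\kappa}q_{+-}q_{-+}.$$

Suppose that $\|\nabla f\|_1\le\tau/8$. The total mass is then within $\tau/8$ of one, so $\min(q_{+-},q_{-+})\le e^{-8}$. Also

$$|q_{+-}-q_{-+}|=\tfrac12|u\cdot P\mathbf 1-u\cdot P^\top\mathbf 1|\le\tau.$$

Hence $u^\top Pu\ge1-\tau/8-4e^{-8}-2\tau\ge1/2$. Since $|u'\cdot P^\top\mathbf 1|\le\tau/4$, we obtain $D\cdot P\ge\tau/4$. This contradicts $\|\nabla f\|_1\le\tau/8$. ∎

*Proof of (a).* Take uniform marginals and $\tau=8\epsilon$. By induction, every iterate is a probability matrix proportional to $\exp(\kappa u_iu_j+\kappa'u'_j)$.

Such a matrix has uniform row sums, so $x$-updates do nothing. A $y$-update sets $\kappa'=0$, which is also its initial value and makes the column sums exact. An $a$-update does nothing if no $y$-update has occurred since the previous $a$-update. Thus Lemma 3 applies to every order.

The uniform matrix is feasible, so (3) gives $\eta c_g\le\log\cosh\eta\le\eta$. ∎

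*Proof of (b).* Take $\tau=100\sigma$. Each of $u\cdot r$, $u\cdot c$ and $u'\cdot c$ has law $\mathcal N(0,\sigma^2)$. With probability at least $7/8$, all three have size at most $\tau/8$ and (5) holds.

On this event, the marginals $(r',c')$ with quadrupled noise are nonnegative, and their three corresponding sums have size at most $\tau/2$. Over their couplings, $u^\top Pu$ takes every value in $[-1+\tau,1-\tau]$. This range includes $-u'\cdot c'/\tau$, so the model has a margin. By convexity the drawn instance is feasible too.

We may take $R=2\eta+2\log n$. The initial entries are at least $e^{-2\eta}/n^2$, so (3) gives $\eta c_g\le2\eta+2\log n$. In Algorithm 1 every $a$-update follows a $y$-update, and Lemma 3 finishes the proof. ∎

## C Proof of Theorem 3

We first analyze Algorithm 2 as written. Its implementation is in Appendix D.

The function $w(t)=F_e''(t)^{-1/2}$ satisfies

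$$w(t)\le\min\{t,\ U-t,\ \sqrt{\mu U}\},\qquad w(t)|\phi'(t)|\le1,\qquad|w'(t)|\le1.\tag{7}$$

These bounds follow from $F_e''=\frac1{\mu t}+\frac1{t^2}+\frac1{(U-t)^2}$ and

$$|F_e'''|\le\frac{2F_e''}{\min(t,U-t)}\le2(F_e'')^{3/2}.$$

Write $H'\approx_tH$ for $(1-t)H\preceq H'\preceq(1+t)H$. Call a state *good* if

$$p\in(0,U)^N,\qquad\|v\|_\infty\le\tfrac1{50},\qquad\|\rho\|_{H^{-1}}\le\alpha,\qquad X^\top X\approx_{1/40}H.$$

Call a probability *negligible* if it is at most $\Gamma^{O(1)}e^{-\Omega(\ell)}$. Let $\Phi=\sum_e\cosh(\ell v_e)$. A superscript $+$ denotes a value after one step.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_e$ be independent centered $d_1\times d_2$ matrices of norm at most $B$. If $\sum\mathbb EZ_eZ_e^\top$ and $\sum\mathbb EZ_e^\top Z_e$ have norm at most $V$, then

$$\Pr\Big[\Big\|\sum_e Z_e\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{V+Bt/3}\Big).$$

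**Lemma 4.** *A step from a good state keeps $p$ in $(0,U)^N$ and satisfies*

$$\mathbb E\Phi^+\le\Big(1-\frac\alpha{2\sqrt N}\Big)\Phi+6\alpha N.\tag{8}$$

*Except with negligible probability, it also satisfies $\|h_j\|_H^2=O(d+\ell)$, $|S|=O(\ell^2d)$, and*

$$\|\rho^+\|_{(H^+)^{-1}}\le\alpha/2,\qquad (X^+)^\top X^+\approx_{1/80}H^+.$$

*Proof.* **Step sizes.** Goodness and the accuracy of the solve give $\|Hh-\rho\|_{H^{-1}}\le\alpha/10$. Hence $\|u\|\le\|h\|_H\le1.1\alpha$ and $\|\gamma\|\le6\alpha$. Put

$$g_e=u_e-\gamma_ev_e,\qquad\xi_e=\mathbf 1_{e\in S}\,g_e/\pi_e.$$

Then $|g_e|\le\gamma_e/3$ and $\|g\|\le2\alpha$. Conditionally on $h$ and the $h_j$, we have $\mathbb E\xi_e=g_e$ and $\mathbb E|\xi_e|\le\gamma_e/3$.

If $\pi_e<1$, then $\pi_e\ge\ell\max(2|u_e|/\alpha,1/\sqrt N)$. This gives $\gamma_e\le3\alpha\pi_e/\ell$, so

$$|g_e|/\pi_e\le\alpha/\ell.\tag{9}$$

In all cases $|\xi_e|\le2\alpha$. Since $p_e^+=p_e+w_e\xi_e$, (7) shows that $p^+$ stays in the box and $|w_e^+/w_e-1|\le|\xi_e|$. In particular,

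$$(1-2\alpha)^2H\preceq H^+\preceq(1+2\alpha)^2H.\tag{10}$$

**Centering.** Fix $e$ and drop it from the notation. By the mean value theorem and (7), $w(F'(p^+)-F'(p))=\xi+\vartheta$ with $|\vartheta|\le3\xi^2$. Thus $v^+=(w^+/w)(v+\xi+\vartheta-u)$, and

$$\Delta:=v^+-v=\xi-u+\varepsilon,\qquad|\varepsilon|\le|\xi|(|v|+10\alpha).$$

It follows that $|\Delta|\le|u|+2|\xi|\le6\alpha$ and $\mathbb E|\Delta|\le\gamma$. Therefore

$$|\mathbb E\Delta+\gamma v|\le\tfrac\gamma3(|v|+10\alpha),\qquad\mathbb E\Delta^2\le6\alpha\gamma.$$

Put $t=\ell|v|$. Taylor's formula, with $e^{\ell|\Delta|}\le2$, gives

$$
\begin{aligned}
\mathbb E\cosh(\ell v^+)&\le\cosh t+\ell\sinh(\ell v)\,\mathbb E\Delta+\ell^2\cosh t\ \mathbb E\Delta^2\\
&\le\cosh t-\tfrac23\gamma\,t\sinh t+10\alpha\ell^2\gamma\cosh t\\
&\le(1-\gamma/2)\cosh t+\gamma .
\end{aligned}
$$

The last line uses $t\sinh t\ge\cosh t-1$ and $\alpha\ell^2=1/100$. Summing over $e$, with $\alpha/\sqrt N\le\gamma_e\le6\alpha$, proves (8).

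**Hessian.** Let $q_e=w_eH^{-1/2}A_e^\top$ and $\tau_e=\|q_e\|^2$. Then $\sum_e q_eq_e^\top\preceq I$ and $\tau_e\le1$.

With exact solves, the $\ell$ numbers $w_eA_eh_j$ are independent centered Gaussians of variance at least $\frac{40}{41}\tau_e$. Their root mean square is at least $0.6\sqrt{\tau_e}$, except with negligible probability. The solver error changes it by at most $0.1\sqrt{\tau_e}$. So we may assume that $\tilde\tau_e\ge\tau_e$ for all $e$.

With exact solves, $\|h_j\|_{X^\top X}^2$ has law $\chi^2_d$, which gives the bound on $h_j$. Since $\sqrt N\le d$, we get $\sum_e\pi_e=O(\ell^2d)$, and Chernoff's inequality bounds $|S|$.

Apply matrix Bernstein to $Z_e=(\mathbf 1_{e\in S}/\pi_e-1)q_eq_e^\top$. Terms with $\pi_e=1$ vanish, and the others have $\pi_e\ge\ell\tau_e$. So we may take $B=V=1/\ell$. Hence $(X^+)^\top X^+\approx_{1/100}H$, except with negligible probability. Now (10) gives the claim.

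**Residual.** Direct substitution gives

$$H^{-1/2}\rho^+=H^{-1/2}(\rho-Hh)+\sum_e\gamma_ev_eq_e-\sum_e(\xi_e-g_e)q_e.$$

The first term has norm at most $0.1\alpha$. The second has norm at most $\|\gamma\|/50\le0.12\alpha$.

For the third term, matrix Bernstein applies with $B=\alpha/\ell$, by (9). We may take $V=4\alpha^2/\ell$, because $\sum_{\pi_e<1}\tau_eg_e^2/\pi_e\le\|g\|^2/\ell$. So this term has norm at most $0.1\alpha$, except with negligible probability. Finally, (10) turns the total of $0.32\alpha$ into the stated bound. ∎

**Lemma 5.** *With probability at least $9/10$, all states of Algorithm 2 are good and all the high-probability bounds of Lemma 4 hold.*

*Proof.* Initially $\rho=0$, $X^\top X=H$ and $\phi'(U/2)=0$. The choice of $\mu$ gives $\|v\|_\infty\le1/100$.

Suppose an epoch starts in a good state with $\|v\|_\infty\le1/100$. Let $\Psi_k$ equal $\Phi$ after $k$ steps if all earlier states of the epoch were good, and zero otherwise. By (8),

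$$\mathbb E\Psi_k\le\Big(1-\frac\alpha{2\sqrt N}\Big)^kNe^{\ell/100}+12N^{3/2}.$$

A violation of $\|v\|_\infty\le1/50$ forces $\Phi\ge e^{\ell/50}/2$. By Markov's inequality and Lemma 4, each step therefore has negligible probability of producing the first bad state. Moreover $\mathbb E\Psi_T\le13N^{3/2}$. So $\|v\|_\infty\le1/200$ after step $T$, except with negligible probability.

Now let $\mu$ become $(1-\kappa)\mu$, with $\kappa=1/250$. Each $w_e^2$ is multiplied by a factor in $[1-\kappa,1]$, so the new Hessian lies between $(1-\kappa)H$ and $H$. The new centering error is

$$\frac{w_e^{\rm new}}{w_e}\cdot\frac{v_e-\kappa w_e\phi'(p_e)}{1-\kappa}.$$

By (7), its size is at most $(1/200+\kappa)/(1-\kappa)<1/100$. Thus the next epoch starts as required.

There are $O(\log\Gamma)$ epochs. A union bound completes the proof when $c_0$ is large. ∎

**Lemma 6.** *At every good state of the algorithm, $\Gamma^{-O(1)}\le w_e\le U$. If in addition $\mu\le\lambda^2$, then*

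$$\|\nabla f\|_1\le\epsilon,\qquad-\langle z,\nabla f\rangle\le\eta\epsilon.\tag{11}$$

*Proof.* Let $t_e\in(0,U)$ solve $F_e'(t_e)=(Az)_e/\mu$. By (7), $F_e''\ge4/(9w_e^2)$ within distance $w_e/2$ of $p_e$. Since $|v_e|<2/9$, we have

$$|t_e-p_e|\le w_e/2.\tag{12}$$

Also $\|\rho\|^2\le\|H\|\le\mu(U\|A\|^2+1)$. The definition of $\rho$ then gives $\|z\|\le\Gamma^{O(1)}$.

The numbers $\phi'(t_e)$ and $E_e'(t_e)-E_e'(U/2)$ have the same sign. Hence

$$\mu|\phi'(t_e)|\le|(Az)_e-E_e'(U/2)|\le\Gamma^{O(1)}.$$

Throughout the algorithm $\mu\ge\lambda^2/2$, so $t_e$ is at distance at least $\Gamma^{-O(1)}$ from $\{0,U\}$. By (7) and (12), so is $p_e$. This bounds the weights.

Now suppose that $\mu\le\lambda^2$. The vector $\bar p=\min(\hat p(z),U)$ minimizes $E(p)-\langle Az,p\rangle$ over $[0,U]^N$. Each summand is $1/U$-strongly convex, so

$$(t_e-\bar p_e)^2/U\le\big(E_e'(t_e)-(Az)_e\big)(t_e-\bar p_e)=\mu\phi'(t_e)(\bar p_e-t_e)\le\mu.$$

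With (7) and (12), this gives $|p_e-\bar p_e|\le2\sqrt{\mu U}$.

Put $\bar\rho=b-A^\top\bar p-\lambda z$. There is $B=\Gamma^{O(1)}$, with exponent independent of $c_1$, such that $\|\bar\rho\|\le B\sqrt\mu\le B\lambda$ and $|E|\le B^2$ on the box. The box contains $p^\star$, so

$$E(\bar p)-E(p^\star)\le-\langle z,b-A^\top\bar p\rangle=-\lambda\|z\|^2-\langle z,\bar\rho\rangle\le-\tfrac\lambda2\|z\|^2+\tfrac12B^2\lambda.$$

It follows that $\lambda\|z\|^2\le5B^2$ and $\|b-A^\top\bar p\|_1\le4B\sqrt{d\lambda}$.

Choose $c_1$ so that $4B\sqrt{d\lambda}\le\epsilon$ and $B^2\lambda\le\eta\epsilon$. The plan in $\bar p$ then has mass at most $2$, and its slacks are at most $2c_d+1<U$. Hence $\bar p=\hat p(z)$, and (11) follows. ∎

*Proof of Theorem 3.* By Lemmas 5 and 6 and Appendix D, one run reaches (11) within the stated number of operations with probability at least $1/2$. Condition (11) can be checked in $O((m+1)n^2)$ operations. We restart whenever a run leaves the box, exceeds its budget or fails the check. The expected number of runs is at most two.

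Finally, convexity and $\nabla E(\hat p)=Az$ give $E(\hat p)\le E(p^\star)-\langle z,\nabla f\rangle$. This is the bound on the objective. ∎

## D Implementation of Algorithm 2

If $n<\ell$, all dimensions are $\widetilde O(1)$ and direct computation suffices. We therefore assume $n\ge\ell$, so the number of subroutine calls is polynomial in $n$.

Put $\bar m=m+1$. After changing the sign of $y$, the first $2n$ columns of $A$ form the incidence matrix of the complete bipartite graph, with zero rows for the slacks.

We use three published randomized algorithms. Each can be made to fail with probability at most $n^{-c}$, for any constant $c$.

- **Laplacian solver** (Kyng and Sachdeva, 2016). A system whose matrix is a graph Laplacian plus a positive diagonal, with $k$ nonzero entries, can be solved to relative energy-norm error $\Gamma^{-O(1)}$ in $\widetilde O(k)$ operations.
- **Subspace embedding** (Tropp, 2011). Given $Y\in\mathbb R^{k\times t}$, in $\widetilde O(kt)$ operations one can compute $Y'$ with $\widetilde O(t)$ rows and $Y'^\top Y'\approx_{1/10}Y^\top Y$.
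- **Expander decomposition** (Bernstein et al., 2022, Theorem 4.3; see also Gao et al., 2021, Lemma 4.7). For a graph on $2n$ vertices, one can maintain a partition of its edges into graphs of conductance at least $\varphi=1/\operatorname{polylog}n$, with $\widetilde O(n)$ vertices in total. Preprocessing takes nearly linear time. Each deletion takes $\widetilde O(1)$ amortized time, and all changes are reported.

### D.1 Linear systems

**Lemma 7.** *If $X$ has $k$ rows, each system in step 1 can be solved in $\widetilde O(k\bar m+m^\omega)$ operations.*

*Proof.* Write $X=[X_1\ X_2]$, where $X_2$ has $m$ columns. The matrix $X$ contains a block $\sqrt\nu I$ with $\nu\ge\Gamma^{-O(1)}$, and its entries have size at most $\Gamma^{O(1)}$. The matrix $X_1^\top X_1$ is a Laplacian plus $\nu I$.

Let $Z^\star=(X_1^\top X_1)^{-1}X_1^\top X_2$. With $m$ Laplacian solves, find $Z$ such that $\|X_1(Z-Z^\star)\|\le\sqrt\nu/10$. Put $Y=X_2-X_1Z$. Since $\|Ya\|\ge\sqrt\nu\|a\|$,

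$$|\langle X_1q,Ya\rangle|=|\langle X_1q,X_1(Z^\star-Z)a\rangle|\le\tfrac1{10}\|X_1q\|\,\|Ya\|.$$

In the coordinates $(h',a)\mapsto(h'+Za,a)$, we therefore have

$$X^\top X\approx_{1/10}\operatorname{diag}(X_1^\top X_1,Y^\top Y).$$

Replace $Y$ by a subspace embedding and invert its Gram matrix, at cost $\widetilde O(km+m^\omega)$. Use the resulting block-diagonal matrix as a preconditioner. The preconditioned eigenvalues lie in $[9/11,11/9]$.

A Richardson step, with the Laplacian block solved to relative error $1/10$, multiplies the error by at most $2/9+11/90<1/2$ in the norm of the preconditioner. It costs $\widetilde O(k\bar m)$, and $O(\log\Gamma)$ steps suffice. ∎

### D.2 Sampling

An *envelope* for a vector $h$ is a family of numbers $o_e\ge(w_eA_eh)^2$ with known sum $\widetilde O(d)$. We require that any $o_e$ can be evaluated, and an index drawn with probability proportional to $o_e$, in $\widetilde O(\bar m)$ operations.

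**Lemma 8.** *Fix $\mu$ and $0<\Lambda=\widetilde O(d)$. Fix in advance a sequence of $T$ rounds. Each round has $\widetilde O(1)$ queries $h$ with $\|h\|_H^2\le\Lambda$, followed by changes to $\widetilde O(d)$ weights. Suppose that all weights obey the bounds of Lemma 6. Then, with high probability, envelopes for all queries can be built in*

$$\widetilde O\big(\bar mN+T(\bar md+m^\omega)\big)$$

*operations.*

*Proof.* We first treat a group $J$ of rows that have fixed weights and can only be deleted. Write its surviving weighted rows as $[B\ \ G]$, where $B$ is the incidence part and $G$ has $m$ columns.

A query $h=(h',a)$ asks for an envelope of $Bh'+Ga$. The two terms may be large and nearly cancel, so they cannot be sampled separately. We keep a short list of past queries that absorbs this cancellation.

**The graph part.** Split the edges into the $O(\log\Gamma)$ classes $2^{k-1}<w_e^2\le2^k$, and maintain an expander decomposition of each class. For $q\in\mathbb R^{2n}$ and an edge $e=\{i,j\}$ of class $k$, put

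$$Q_e(q)=2^{k+1}\big((q_i-\bar q)^2+(q_j-\bar q)^2\big).$$

Here $\bar q$ is the degree-weighted mean of $q$ on the expander that contains $e$. Put $Q_e=0$ for slack rows, and $Q=\sum_eQ_e$.

On each expander, Cheeger's inequality reads

$$\sum_{\{i,j\}}(q_i-q_j)^2\ge\frac{\varphi^2}2\sum_i\deg(i)(q_i-\bar q)^2.$$

Hence, with $\kappa=8/\varphi^2$,

$$(B_eq)^2\le Q_e(q),\qquad Q(q)\le\kappa\|Bq\|^2.\tag{13}$$

Collecting terms by vertex gives $Q(q)=\|\mathcal Tq\|^2$, where $\mathcal T$ has one row for each vertex of each expander. We can apply $\mathcal T$ in $\widetilde O(n)$ operations. To draw $e$ in proportion to $Q_e(q)$, choose a coordinate of $\mathcal Tq$ in proportion to its square, and then a uniform incident edge in that expander.

**The dense part.** Keep a matrix $Z\in\mathbb R^{2n\times t}$, initially with $t=0$, and let $Y=[BZ\ \ G]$. Place the rows at the leaves of a balanced binary tree. Give row $e$ an independent vector $\zeta_e\sim\mathcal N(0,\ell^{-3}I_{\ell^3})$. At each node store $\sum_e\zeta_eY_e$, summed over the surviving leaves below it.

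For a fixed vector $y$, these sketches estimate $\sum_e(Y_ey)^2$ at every node within a factor $1\pm1/\ell$, except with negligible probability. Walk down from the root, choosing children in proportion to their estimates. If both estimates vanish, take the first child with a surviving leaf.

The depth is $O(\log N)$. So, for large $c_0$, the probability $\chi_e$ of reaching leaf $e$ satisfies

$$(Y_ey)^2\le2\chi_e\|Yy\|^2.\tag{14}$$

A draw, an evaluation of $\chi_e$, and a deletion each cost $\widetilde O(t+\bar m)$. Appending a column to $Z$ costs $\widetilde O(|J|+n)$.

**Answering a query.** Use a subspace embedding of $[\mathcal TZ\ \ \mathcal Th']$ to find $\beta$ that minimizes $Q(h'-Z\beta)$ within a factor $2$. This costs $\widetilde O(n(t+1)+t^\omega)$.

If the value found exceeds $18\kappa\Lambda$, append $h'$ to $Z$ and let $\beta$ select this new column. In both cases, $q=h'-Z\beta$ satisfies $Q(q)\le18\kappa\Lambda$. With $y=(\beta,a)$,

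$$Bh'+Ga=Bq+Yy,\qquad\|Yy\|^2\le2\Lambda+2Q(q)\le38\kappa\Lambda.$$

By (13) and (14), the numbers

$$o_e=2Q_e(q)+152\kappa\Lambda\chi_e$$

dominate $(w_eA_eh)^2$ and sum to $\widetilde O(\Lambda)$. Neither $Z$ nor $y$ depends on the vectors $\zeta_e$, so the use of (14) is valid.

**Bounding the number of columns.** Define an $m\times m$ matrix $M$, used only in the analysis, by

$$a^\top Ma=\lambda\mu\|a\|^2+\min_\beta\|BZ\beta+Ga\|^2.$$

It satisfies $\lambda\mu I\preceq M\preceq\Gamma^{O(1)}I$. It can only decrease, in the semidefinite order, when rows are deleted or columns are appended.

Suppose that a query $(h',a)$ appends a column. By (13), $\|B(h'-Z\beta)\|>3\sqrt\Lambda$ for every $\beta$ before the change. Since $\|Bh'+Ga\|\le\sqrt\Lambda$, the triangle inequality gives $a^\top Ma>4\Lambda$. After the change,

$$a^\top M^{\rm new}a\le\lambda\mu\|a\|^2+\|Bh'+Ga\|^2\le\Lambda.$$

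Thus all eigenvalues of $M^{-1/2}M^{\rm new}M^{-1/2}$ are at most $1$, and one is below $1/4$. Each appended column therefore divides $\det M$ by at least $4$, so $t=O(m\log\Gamma)$. For $m=0$, the same inequalities show that no column is ever appended.

The group consequently costs $\widetilde O(\bar m(|J|+n))$ over its lifetime, plus $\widetilde O(\bar mn+m^\omega)$ per query.

**Changing weights.** We use the merging scheme of Bentley and Saxe (1980). All rows start in one group, which is never merged. After each round, delete the changed rows from their groups and form a new group of level $0$ from them. Whenever two groups have the same level, rebuild their surviving rows as one group of the next level.

At most $O(\log T)$ groups coexist. There are $O(T)$ groups in all, of total size $N+\widetilde O(Td)$. Answering each query in every current group gives the stated bound. ∎

### D.3 Completing the implementation

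In each step, query the vectors $\sqrt\ell N^{1/4}h/\alpha$ and $2h_1,\dots,2h_\ell$. By Lemma 4 and its proof, their squared $H$-norms are $O(\ell d)$. Add their envelopes and the constant $\ell/\sqrt N$. This gives numbers $\bar o_e\ge\pi_e$ with sum $\widetilde O(d)$.

Draw a Poisson number of indices, with mean $\ell\sum_e\bar o_e$, each in proportion to $\bar o_e$. Then each $e$ appears independently, with probability

$$1-\exp(-\ell\bar o_e)\ge(1-\exp(-\ell))\,\pi_e.$$

For each distinct index drawn, compute $\pi_e$ and keep the index with probability $\min\{1,\pi_e/(1-\exp(-\ell\bar o_e))\}$. Whenever the envelopes are valid, the resulting set is within total variation distance $N\exp(-\ell)$ of the law required in step 3.

It remains to justify applying Lemma 8, whose input is fixed in advance. Run Algorithm 2 with exact sampling, stopped at the first failure in Lemma 5, and feed its queries and weight changes to the data structure. This sequence is independent of the randomness used to build the envelopes. So all envelopes are valid with high probability.

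At each step, couple the implemented sample with the exact one, conditionally on the past and on the envelopes. By the total variation bound, the two runs coincide throughout with high probability.

The residual $\rho$ is updated incrementally in $\widetilde O(\bar md)$ operations per step. The quantities $u_e$, $v_e$ and $\gamma_e$ are evaluated only on drawn indices. The matrix $X$ has $\widetilde O(d)$ rows except in the first step. There are $O(\log\Gamma)$ epochs and $T=\widetilde O(n)$, so Lemmas 7 and 8 give a total of

$$\widetilde O\big(\bar mN+T(\bar md+m^\omega)\big)=\widetilde O\big((m+1)n^2+nm^\omega\big)$$

operations, as used in the proof of Theorem 3. ∎
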